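# When Does a Stable List Certify the Top-K Frequent Itemsets?

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative sampling algorithms for frequent itemsets often stop once their answer no longer changes. The ItopK algorithm [1] does so with a hand-chosen stabilization length and no guarantee. We ask whether an unchanged top-K list proves anything, and how long it must stay unchanged.

We answer this for the list mined from all transactions drawn so far, with ties broken by a fixed order. Fix the error ε, let the number of items n grow, and let δ ≤ 1/2. Allow a warm-up much longer than ln(K/δ) and much shorter than ln n. Then a standstill of

$$(1+o(1))\,\frac{2\ln\big((\ln n)/\delta\big)}{\ln\big(1/(1-\epsilon^2)\big)}$$

transactions is necessary and sufficient for the output to be an absolute ε-approximation, on every dataset, with probability 1 − δ. This length is *doubly logarithmic in n and independent of K*.

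We also give a non-asymptotic bound and a rule for relative approximation that does not use n. Two design choices matter. Resolving ties in favour of the current leader can require a standstill of order ln n/ln ln n. Voting over small batches, as in ItopK, can converge to a wrong itemset.

## 1 Introduction

A store that wants its K most common product combinations need not read all of its transactions. It can mine a random sample. The difficulty is knowing when the sample is large enough.

### 1.1 Sampling for Top-K frequent itemsets

Worst-case sample sizes are known [2, 3]. Santosh Ravi Kiran [1] compared several Chernoff-type bounds with the sample sizes that benchmark datasets need, and found them at least ten times too large. The same report proposed ItopK. It draws small batches, called *samplets*, lets each samplet vote for its top-K itemsets, and stops when the most voted list has been stable for some number of iterations. Guarantees were left as future work.

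### 1.2 Stabilization as a certificate

A stabilization test looks only at which itemsets are in the list. It reads no frequency and estimates no complexity measure. Among very many infrequent itemsets, the luckiest might therefore seem able to lead for a long time without being detected.

It cannot. Suppose an itemset is in the list both before and after a window of transactions. It was chosen before the window was drawn, so its frequency in the window is close to its *dataset* frequency. It was also chosen from the larger sample without regard to order, and the window is a random part of that sample. So its frequency in the window is close to its *sample* frequency too. The two must therefore be close to each other. We turn this argument into a sharp threshold.

### 1.3 Our Contributions

Unless stated otherwise, the results concern pooled counts and a fixed tie order.

- For absolute approximation, a warm-up of $O(\epsilon^{-2}\ln(K/\delta))$ and a standstill of $O(\epsilon^{-2}\ln(\ln(nK)/\delta))$ transactions suffice, with samplets of size $\lceil\epsilon^{-2}\rceil$ (Theorem 1).
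- In the regime described in the abstract, we find the required standstill including its leading constant (Theorems 2 and 3). This is the main result.
- For relative approximation, we give a rule that needs neither n nor a preliminary estimate of the K-th frequency (Theorem 4).
- When the list does change, its rate of change measures the average overestimation of its frequencies (Theorem 5).
- For K = 1, we show how voting and leader-favouring ties can fail (Propositions 1 and 2).

These results concern the stabilization length. We do not claim that the total sample size is optimal on each dataset.

**Organization.** Section 2 defines the rule and Section 3 develops the tools. Sections 4 and 5 treat absolute and relative approximation. Section 6 examines the design choices of ItopK. Section 7 discusses related work and Section 8 concludes.

| Term | Notation |
|---|---|
| Dataset; number of items | $D$; $n\ge3$ |
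| Error; failure probability | $\epsilon\in(0,1)$; $\delta\in(0,1/2]$ |
| Transactions drawn with replacement | $z_1,z_2,\dots$ |
| Unordered multiset of the first $t$ | $S_t$ |
| Frequency of $x$ in $D$; in $S_t$ | $f_D(x)$; $f_t(x)$ |
| K-th largest frequency in $D$; in $S_t$ | $f^*$; $f_t^{(K)}$ |
| Top-K list of $D$; of $S_t$ | $F_D$; $F_t$ |
| Samplet size; warm-up; stabilization length | $b$; $t_0$; $l$ |

Table 1: Notation

## 2 Problem Formulation

### 2.1 Top-K lists

Rank the non-empty itemsets by support. Break ties by putting shorter itemsets first, and then lexicographically. The top-K list is the *set* of the first K itemsets. This differs from [1], which keeps all ties.

A list contains every non-empty subset of each of its members. Its members therefore have length at most $w=\lfloor\log_2(K+1)\rfloor$, and there are at most $n^w$ itemsets that short.

The *negative border* [4], written $NB$, consists of the minimal non-empty itemsets outside $F_D$. It has at most $n(K+1)$ members. Each has dataset frequency at most $f^*$, and every itemset outside $F_D$ contains one of them.

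### 2.2 Absolute and relative ε-approximation

**Definition 1** [1, 2]. The list $F_t$ is an *absolute ε-approximation* if

- C1: $f_D(x)\ge f^*-\epsilon$ for every $x\in F_t$;
- C2: $f_D(x)<f^*+\epsilon$ for every $x\notin F_t$;
- C3: $|f_t(x)-f_D(x)|\le\epsilon$ for every $x\in F_t$.

It is a *relative ε-approximation* if these hold with ε replaced by $\epsilon f^*$ in C1 and C2, and by $\epsilon f_D(x)$ in C3.

### 2.3 The stabilization rule

**Definition 2.** Let $l$ be a positive multiple of $b$. The rule STAB stops at the first multiple $t\ge\max(t_0,l)$ of $b$ such that

$$F_{t-l}=F_{t-l+b}=\dots=F_t,$$

or at $T=\lceil 2\epsilon^{-2}\ln(8n^w/\delta)\rceil$ if that comes first. It returns the current list with its sample frequencies. The rule is *sound* if, on every dataset with $n$ items, the output is an absolute ε-approximation with probability at least $1-\delta$.

The two parameters $t_0$ and $l$ play the roles of ItopK's initialization and stabilization lengths, measured in transactions.

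## 3 Probabilistic Setup

### 3.1 Standard facts

Write $d(u\|p)=u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}$. It satisfies $d(u\|p)\ge(\sqrt u-\sqrt p)^2$.

**Fact 1** [5, 6]. Let $X$ be the fraction of successes in $t$ independent trials with success probability $p$. Then $\Pr(X\ge u)$ for $u\ge p$, and $\Pr(X\le u)$ for $u\le p$, are at most $e^{-td(u\|p)}$. If $ut$ is an integer, then $\Pr(X=u)\ge e^{-td(u\|p)}/(t+1)$.

**Fact 2** [5, Theorem 4]. The expected exponential of a sum of draws from a finite population of reals is no larger without replacement than with replacement. In particular, the two tail bounds of Fact 1 hold without replacement.

**Fact 3** (Ville's inequality). A non-negative supermartingale started at $v$ ever reaches $V$ with probability at most $v/V$.

Applied to Hoeffding's exponential supermartingale, Fact 3 gives a maximal inequality, which we cite under the same name. Suppose each martingale difference lies, given the past, in an interval of length $c$. Then the average of the first $t$ differences reaches $\eta$ for some $t\ge t'$ with probability at most $e^{-2t'\eta^2/c^2}$.

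### 3.2 Two one-sided conditions suffice

**Lemma 1.** Let $\phi$ be strictly increasing and $0<\eta\le\beta$. Suppose that

- (a) $\phi(f_t(y))>\phi(f_D(y))-\eta$ for all $y\in F_D$;
- (b) $\phi(f_t(x))\le\phi(f_D(x))+\beta$ for all $x\in F_t$.

Then

$$\phi(f^*)-\eta<\phi(f_t^{(K)})\le\phi(f^*)+\beta. \tag{1}$$

Moreover, after $\phi$ is applied to all frequencies, C1 and C2 hold with error $\eta+\beta$, and C3 holds with error $\beta$.

*Proof.* We suppress $\phi$. The left side of (1) follows from (a). The right side follows from (b), since some member of $F_t$ has dataset frequency at most $f^*$.

For $x\in F_t$ we have $f_D(x)\ge f_t^{(K)}-\beta>f^*-\eta-\beta$, which is C1. If $f_D(y)\ge f^*+\eta+\beta$, then $y\in F_D$ and $f_t(y)>f^*+\beta\ge f_t^{(K)}$. Hence $y\in F_t$, which is C2.

One side of C3 is (b). The other follows from (a) when $x\in F_D$. Otherwise it follows from $f_D(x)\le f^*<f_t^{(K)}+\eta\le f_t(x)+\eta$. ∎

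Condition (a) concerns K fixed itemsets and is easy to ensure. Stabilization must supply (b).

### 3.3 A window seen from both sides

Fix times $0\le s<t$, and call $z_{s+1},\dots,z_t$ the *window*. Given $S_s$, it is a fresh sample from $D$. Given $S_t$, it is a sample without replacement from $S_t$.

Put $\theta(u)=\arcsin\sqrt u$ and fix $\alpha\in(0,\pi/2)$. Call $x$ *α-inflated* if

$$\theta(f_t(x))>\theta(f_D(x))+\alpha.$$

The sine is 1-Lipschitz, and $\sin^2A-\sin^2B=\sin(A-B)\sin(A+B)$. So an itemset that is not α-inflated satisfies

$$f_t(x)-f_D(x)\le\sin\alpha,\qquad \sqrt{f_t(x)}-\sqrt{f_D(x)}\le\alpha. \tag{2}$$

Call $x$ *admissible* if $p=f_D(x)>0$ and $\theta(p)+\alpha<\pi/2$. Every inflated itemset is admissible. For admissible $x$, let $q=\sin^2(\theta(p)+\alpha)$ and define

$$r_x(z)=\begin{cases}\sqrt{q/p}&\text{if }x\subseteq z,\\ \sqrt{(1-q)/(1-p)}&\text{otherwise,}\end{cases}\qquad Z_x=\prod_{u=s+1}^t r_x(z_u).$$

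For a fresh transaction, $r_x$ has mean $\sqrt{pq}+\sqrt{(1-p)(1-q)}=\cos\alpha$ and second moment 1. Hence

$$E[Z_x\mid S_s]=\cos^{t-s}\alpha. \tag{3}$$

The average of $1/r_x$ over $S_t$ decreases with $f_t(x)$, and equals $\cos\alpha$ when $f_t(x)=q$. By Fact 2,

$$E[1/Z_x\mid S_t]\le\cos^{t-s}\alpha\quad\text{whenever $x$ is α-inflated.} \tag{4}$$

**Lemma 2.** The expected number of α-inflated itemsets in $F_s\cap F_t$ is at most $K\cos^{t-s}\alpha$.

*Proof.* Since $Z+1/Z\ge2$, the number is at most

$$\frac12\sum_{x\in F_s\text{ admissible}}Z_x+\frac12\sum_{x\in F_t\text{ inflated}}\frac1{Z_x}.$$

The first index set is determined by $S_s$ and the second by $S_t$. Apply (3) and (4). ∎

## 4 Absolute ε-approximation

For $0<\eta<\epsilon/2$, call a window *η-deceptive* if $F_s=F_t$ and some $x\in F_t$ has $f_t(x)>f_D(x)+\epsilon-\eta$. Put

$$\rho=\sqrt{1-\epsilon^2},\qquad \rho_\eta=\sqrt{1-(\epsilon-2\eta)^2}+\eta\epsilon+2\eta^2 .$$

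Note that $\rho_\eta\to\rho$ as $\eta\to0$.

### 4.1 Upper bound on the stabilization length

We first remove the factor K from Lemma 2. We weight the members of the list so that the most overestimated ones carry most of the weight.

**Lemma 3.** If $t\ge\eta^{-2}\ln(2K)$, the window is η-deceptive with probability at most $2\rho_\eta^{\,t-s}$.

*Proof.* Choose α with $\sin\alpha=\epsilon-2\eta$. Let $X_x(z)=\mathbf 1[x\subseteq z]-f_D(x)$. Let $\mu_u$ be the probability distribution on $F_u$ given by

$$\mu_u(x)\propto\exp\Big(\eta\sum_{j\le u}X_x(z_j)\Big).$$

It is determined by $S_u$.

Suppose the window is deceptive. By (2), each non-inflated member of $F_t$ has at most $e^{-\eta^2t}$ times the $\mu_t$-weight of the most overestimated member. The non-inflated members thus have total weight at most $Ke^{-\eta^2t}\le1/2$. Consequently

$$1\le\sum_{x\in F_t\text{ inflated}}\mu_t(x)\,(Z_x+1/Z_x).$$

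Put $Y_x=X_x-\sum_{y\in F_s}\mu_s(y)X_y$. When $F_s=F_t$, Jensen's inequality applied to the normalizing sum gives

$$\mu_t(x)\le\mu_s(x)\prod_{u=s+1}^te^{\eta Y_x(z_u)}.$$

The indicator of a deceptive window is therefore at most

$$\sum_{x\in F_s\text{ admissible}}\mu_s(x)\prod_{u=s+1}^t r_x(z_u)e^{\eta Y_x(z_u)}\;+\sum_{x\in F_t\text{ inflated}}\frac{\mu_t(x)}{Z_x}. \tag{5}$$

By (4), the second sum has expectation at most $\cos^{t-s}\alpha\le\rho_\eta^{\,t-s}$.

For the first sum, condition on $S_s$. On a fresh transaction, $Y_x$ has mean 0, variance at most 1 and absolute value at most 2. The variance of $r_x$ is $\sin^2\alpha$, so $E[r_xY_x]\le\sin\alpha$ by Cauchy–Schwarz. Since $e^v\le1+v+v^2$ for $|v|\le1$,

$$E\big[r_xe^{\eta Y_x}\big]\le\cos\alpha+\eta\sin\alpha+4\eta^2=\rho_\eta .$$

By independence, the first sum in (5) also has expectation at most $\rho_\eta^{\,t-s}$. ∎

**Theorem 1.** STAB is sound whenever

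$$t_0\ge\frac{100}{\epsilon^2}\ln\frac{4K}\delta\qquad\text{and}\qquad l\ge\frac5{\epsilon^2}\ln\frac{4T}{b\delta}.$$

*Proof.* Take any $0<\eta<\epsilon/2$ with $t_0\ge\eta^{-2}\ln(4K/\delta)$, and consider three events.

- $E_1$: some itemset of length at most $w$ has $|f_T(x)-f_D(x)|\ge\epsilon/2$.
- $E_2$: $f_t(y)\le f_D(y)-\eta$ for some $y\in F_D$ and some $t\ge t_0$.
- $E_3$: some window of length $l$, ending at a multiple of $b$ in $[t_0,T]$, is η-deceptive.

If none occurs, Lemma 1 with $\phi(u)=u$ shows that the output is correct. For a stop at $T$, take both of its parameters to be $\epsilon/2$. For an earlier stop, take them to be $\eta$ and $\epsilon-\eta$.

By Fact 3, $E_1$ and $E_2$ each have probability at most $\delta/4$. By Lemma 3, $\Pr(E_3)\le2(T/b)\rho_\eta^l$. Now set $\eta=\epsilon/10$. Then

$$\rho_\eta\le1-0.32\epsilon^2+0.12\epsilon^2\le e^{-\epsilon^2/5},$$

so $\Pr(E_3)\le\delta/2$. ∎

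For $b=\lceil\epsilon^{-2}\rceil$ we have $T/b=O(w\ln n+\ln(1/\delta))$. Hence $l=O(\epsilon^{-2}\ln(\ln(nK)/\delta))$ suffices.

The proof also covers the familiar practice of doubling the sample until two consecutive lists agree. Starting from the $t_0$ of Theorem 1, that procedure returns a wrong answer with probability at most

$$\delta/4+\sum_{j\ge0}2e^{-2^jt_0\epsilon^2/5}\le\delta,$$

whatever the number of items.

### 4.2 Sharp bound based on the negative border

The horizon $T$ is of order $\ln K\cdot\ln n$. For large K, a union bound over all of it would lose up to a factor 2 in the leading constant. The negative border shows that late windows are much less likely to deceive.

**Lemma 4.** Let η be sufficiently small in terms of ε. The probability that a window is η-deceptive while $|f_t-f_D|<\eta$ throughout $F_D\cup NB$ is at most $2\rho^{2(t-s)}$.

*Proof.* For each possible list $F\ne F_D$, fix a member $x_F$ of $F\setminus F_D$ of least dataset frequency. Also fix $y_F\in NB$ with $y_F\subseteq x_F$. Call a transaction a *witness* for $F$ if it contains $y_F$ but not $x_F$.

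Suppose the event of the lemma occurs, with $F=F_s=F_t$. For every $x\in F\setminus F_D$ and every $y\in NB$ contained in $x$,

$$f^*-\eta<f_t^{(K)}\le f_t(x)\le f_t(y)<f_D(y)+\eta\le f^*+\eta. \tag{6}$$

The member overestimated by more than $\epsilon-\eta$ cannot lie in $F_D$. By (6), its dataset frequency is below $f^*-\epsilon+2\eta$, and hence so is that of $x_F$. Also by (6), $f_D(y_F)>f^*-2\eta$ and $f_t(y_F)-f_t(x_F)<2\eta$. Thus witnesses for $F$ form more than an $\epsilon-4\eta$ fraction of $D$, but less than a $2\eta$ fraction of $S_t$.

Let $2\eta<\nu<\epsilon-4\eta$, and split the event according to whether witnesses form at most a ν fraction of the window. Bound the first case by conditioning on $S_s$ and using Fact 1. Bound the second by conditioning on $S_t$ and using Fact 2. The total is at most

$$e^{-(t-s)d(\nu\|\epsilon-4\eta)}+e^{-(t-s)d(\nu\|2\eta)}.$$

Since $d(0\|\epsilon)=\ln\frac1{1-\epsilon}>\ln\rho^{-2}$, we can fix $\nu\in(0,\epsilon)$ with $d(\nu\|\epsilon)>\ln\rho^{-2}$. Both divergences then exceed $\ln\rho^{-2}$ for all small η. ∎

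For the next two theorems, fix $\epsilon,\gamma\in(0,1)$ and let $n\to\infty$. The parameters $K,\delta,b,t_0,l$ may depend on $n$, subject to

$$\delta\le\tfrac12,\qquad\ln(K/\delta)=o(t_0),\qquad t_0=o(\ln n). \tag{R}$$

Define the *critical length*

$$l^*=\frac{2\ln\big((\ln n)/\delta\big)}{\ln\big(1/(1-\epsilon^2)\big)},\qquad\text{so that}\qquad\rho^{l^*}=\frac{\delta}{\ln n}.$$

**Theorem 2.** Under (R), if $l\ge(1+\gamma)l^*$, then STAB is sound for all large $n$.

*Proof.* Fix η so small that Lemma 4 applies and $\rho_\eta^{1+\gamma}\le\rho^{1+\gamma/2}$. For large $n$ we have $t_0\ge\eta^{-2}\ln(4K/\delta)$. As in Theorem 1, it suffices to show $\Pr(E_3)\le\delta/2$.

Let $T'=\lceil(2\eta^2)^{-1}\ln(24nK/\delta)\rceil$. The family $F_D\cup NB$ has at most $3nK$ members. By Fact 3, except with probability $\delta/4$, all of them satisfy $|f_t-f_D|<\eta$ for all $t\ge T'$.

Use Lemma 3 for windows ending before $T'$ and Lemma 4 for the rest. This gives

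$$\Pr(E_3)\le\frac\delta4+2T'\Big(\frac\delta{\ln n}\Big)^{1+\gamma/2}+2T\Big(\frac\delta{\ln n}\Big)^{2+2\gamma}.$$

Under (R), $T'=O(\ln n)$ and $T=O(\ln^2n)$. The last two terms are therefore $o(\delta)$. ∎

### 4.3 Tightness

**Theorem 3.** Under (R), if $l\le(1-\gamma)l^*$, then for all large $n$ STAB is not sound. If δ is fixed, there are datasets on which it violates C1 with probability tending to 1.

*Proof.* Choose a rational $0<p<(1-\epsilon)/2$, and put $q=1-p$ and $\sigma=2\sqrt{pq}$. As $p\uparrow(1-\epsilon)/2$ we have $\sigma\uparrow\rho$, so we may assume that

$$\sigma^{1-\gamma}\ge\rho^{1-\gamma/2}. \tag{7}$$

Choose rationals $a\in(q,\sqrt q)$ and $g\in(p+\epsilon,q)$, and a number $q_0$ with $\max(g,a^2)<q_0<q$.

In our dataset the items occur independently. There are

- $N=n-K$ *decoys* of frequency $p$, placed first in the tie order;
- $K-1$ *anchors* of frequency $a$;
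- one *target* of frequency $g$.

The probabilities are rational, so a finite dataset realizes them. Since $f^*\ge g>p+\epsilon$, any list containing a decoy violates C1. Call the highest ranked decoy the *leader*. No other itemset containing a decoy ranks above it.

Let $c_1=1/(2\ln(1/p))$, and choose constants with

$$1/d(q\|p)<c_2<c_3<1/d(q_0\|p).$$

Then $c_1<c_2$. Put $t_j=c_j\ln N$ for $j=1,2,3$. Let $P_t(k)$ be the probability that a given decoy has support $k$ at time $t$. By Fact 1, there is $c>0$ such that, for large $n$,

$$NP_t(\lceil q_0t\rceil)\ge N^c\quad(t_1\le t\le t_3),\qquad NP_t(k)<1\quad(t\ge t_2,\ k\ge qt-1). \tag{8}$$

**Step 1: every list up to time $t_3$ is wrong.** Since $K=n^{o(1)}$, the following hold together with probability $1-n^{-\Omega(1)}$.

1. Some decoy lies in all of the first $\lfloor t_1\rfloor$ transactions. Each does so independently with probability at least $N^{-1/2}$.
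2. For $t_1\le t\le t_3$, the leader has sample frequency at least $q_0$. This follows from (8).
3. For $t\ge t_1$, the target and all pairs of anchors have sample frequency below $q_0$. This follows from Fact 3.
4. For $t_2\le t\le t_3$, all anchors have sample frequency above $q$ and all decoys below $q$. This follows from Fact 1.

For $t\le t_1$ a decoy then ranks first. For $t_1\le t\le t_3$, only single anchors can outrank the leader. So every list up to time $t_3$ contains a decoy. For $t_2\le t\le t_3$, the list consists exactly of the anchors and the leader.

Let $m$ be the largest multiple of $l$ not exceeding $(1-\gamma)l^*$. Then $m=\Theta(l^*)$, so $m\to\infty$ and $m=o(\ln n)$. The interval $[t_2,t_3]$ contains $J=\Theta((\ln n)/m)$ blocks of the form $[jm,(j+1)m]$. Call a block *frozen* if the leader is the same throughout it. For large $n$ we have $t_2\ge t_0$. So if 1–4 hold and some block is frozen, STAB stops by time $t_3$ and fails.

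**Step 2: the leader usually has few close rivals.** Consider a block starting at time $t$. Let $M_i$ be the support of decoy $i$ at that time. Put

$$M=\max_iM_i,\qquad R=(q/p)^2,\qquad W=\sum_{i:\,M_i\ge M-m}R^{M_i-M}.$$

Call the block *open* if $W\le m^3$.

Let $k$ be the largest integer with $NP_t(k)\ge m$. By (8), $q_0t\le k<qt-1$. Also $\Pr(M<k)\le e^{-m}$. The ratio

$$\frac{P_t(j-1)}{P_t(j)}=\frac{jq}{(t-j+1)p}$$

is at most $R$ for $j\le k+1$. For $j\ge k+1$ it is at least the constant $q_0q/((1-q_0)p)>1$.

Now $NP_t(k+1)<m$. So the expected number of decoys with support above $k$ is $O(m)$, and $NP_t(k-j)\le mR^{j+1}$ for $j\ge0$. When $M\ge k$,

$$W\le\#\{i:M_i>k\}+\sum_{j=0}^mR^{-j}\,\#\{i:M_i=k-j\}.$$

The right side has expectation $O(m^2)$. By Markov's inequality, each block is open with probability $1-O(1/m)$, uniformly over the blocks.

**Step 3: an open block may freeze.** Condition on the past at the start of an open block. Let $h=\lceil\log_R(2m^3)\rceil$. Consider the line whose height after $j$ further transactions is $M+h+j/2$.

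Since $pR^{1/2}+qR^{-1/2}=1$, the process $R^{\text{support}-j/2}$ is a martingale for each decoy. By Fact 3, decoy $i$ ever reaches the line with probability at most $R^{M_i-M-h}$. Decoys with $M_i<M-m$ cannot reach it within the block. Hence, with probability at least $1-WR^{-h}\ge1/2$, all decoys other than the initial leader stay strictly below the line during the block.

Independently, the initial leader occurs in the next $2h$ transactions with probability $p^{2h}$. It then keeps its lead and arrives exactly on the line.

Let $v=\lfloor m/2\rfloor$. In the following $2v$ transactions, there are $\frac1{v+1}\binom{2v}v$ patterns with $v$ occurrences that keep it on or above the line. Each has probability $(pq)^v$, and $2h+2v\ge m$. Using $\binom{2v}v\ge4^v/(2v+1)$, the block is frozen with conditional probability at least

$$\kappa=\frac{p^{2h}\sigma^m}{2(m+1)^2}=\sigma^m\,m^{-O(1)}.$$

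**Step 4: there are enough blocks.** Let $Q$ be the probability that some block is frozen. Summing over the first frozen block,

$$Q\ge\kappa\sum_j\Pr(\text{block $j$ is open and no earlier block is frozen})\ge\kappa J\,(1-o(1)-Q).$$

Hence $Q\ge(1-o(1))\,\kappa J/(1+\kappa J)$. By (7), $\sigma^m\ge(\delta/\ln n)\,\rho^{-\gamma l^*/2}$, and so

$$\kappa J/\delta\ge\rho^{-\gamma l^*/2}\,(l^*)^{-O(1)}\to\infty .$$

In particular, eventually $\kappa J\ge8\delta$. As $\delta\le1/2$, this gives $Q\ge(1.6-o(1))\delta$. The exceptional probability in Step 1 is $n^{-\Omega(1)}=o(\delta)$, so STAB fails with probability greater than δ. If δ is fixed, then $\kappa J\to\infty$ and $Q\to1$. ∎

### 4.4 When the rule stops early

Suppose the K-th and (K+1)-th dataset frequencies differ by $\Delta>0$. If $F_t\ne F_D$, then some member of $NB$ has at least the sample frequency of some member of $F_D$. Apply Fact 3, with $c=2$, to these at most $nK(K+1)$ pairs. With probability at least $1-\delta$, we get $F_t=F_D$ for all

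$$t\ge t_\Delta=\frac2{\Delta^2}\ln\frac{nK(K+1)}\delta .$$

This is the negative border count of [1], with the gap in place of ε. STAB then stops by time $\max(t_0,t_\Delta+l)+b$, without knowing Δ.

## 5 Relative ε-approximation

For sparse datasets, the window should grow as $f^*$ shrinks. The following rule adjusts it from the sample. It does not even require the list to stand still. It requires only that no member be new.

Define the *age* of $x\in F_t$ as $t-s$, where $s$ is the first time at which $x\in F_s$. The itemset may have left and returned in between. Let $A_t$ be the least age in $F_t$, and put $L_t=\ln(2Kt^2(t+1)/\delta)$.

**Theorem 4.** On every dataset, with probability at least $1-\delta$, the list $F_t$ is a relative ε-approximation at every time $t\ge1$ for which

$$A_t\,f_t^{(K)}\ge\frac{64L_t}{\epsilon^2}. \tag{9}$$

If $f^*>0$, such a time exists almost surely.

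*Proof.* Apply Lemma 2 to each pair $s<t$ with $\alpha=\sqrt{2L_t/(t-s)}$, using (2) and $\cos\alpha\le e^{-\alpha^2/2}$. For $\alpha\ge1$ the next inequality is trivial. Except with probability $\sum_ttKe^{-L_t}=\delta/2$,

$$\sqrt{f_t(x)}\le\sqrt{f_D(x)}+\sqrt{2L_t/(t-s)}\quad\text{for all }s<t\text{ and }x\in F_s\cap F_t .$$

By Fact 1, except with probability $\sum_tKe^{-L_t}\le\delta/2$,

$$\sqrt{f_t(y)}>\sqrt{f_D(y)}-\sqrt{L_t/t}\quad\text{for all }t\text{ and }y\in F_D .$$

Assume both, and let $t$ satisfy (9). Lemma 1 applies with $\phi(u)=\sqrt u$, $\eta=\sqrt{L_t/A_t}$ and $\beta=\sqrt2\,\eta$.

By (9), $\eta\le\frac\epsilon8\sqrt{f_t^{(K)}}$. Then (1) gives $\sqrt{f_t^{(K)}}\le1.22\sqrt{f^*}$, so $\eta+\beta\le0.4\epsilon\sqrt{f^*}$. The relative forms of C1 and C2 follow by squaring, because

$$(1-0.4\epsilon)^2\ge1-\epsilon,\qquad(1+0.4\epsilon)^2\le1+\epsilon.$$

For $x\in F_t$ we have $|\sqrt{f_t(x)}-\sqrt{f_D(x)}|\le\beta\le\frac{\sqrt2}8\epsilon\sqrt{f_t(x)}$. Hence $\sqrt{f_t(x)}\le1.22\sqrt{f_D(x)}$ and $\beta\le0.4\epsilon\sqrt{f_D(x)}$. The same squaring gives C3.

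Finally, there are finitely many itemsets, so $t-A_t$ is bounded along each run. Since $f_t^{(K)}\to f^*$ almost surely, (9) eventually holds when $f^*>0$. ∎

The growth of $L_t$ with $\ln t$ cannot be avoided. For fixed $K,\epsilon,\delta$, the datasets of Theorem 3 produce, with probability tending to 1, a list that stands still for $\Theta(\ln t)$ transactions while $f_t^{(K)}\ge q_0$. That list violates the absolute form of C1, and therefore also the relative form.

## 6 The ItopK Algorithm Revisited

STAB differs from ItopK in pooling counts, fixing the tie order and tolerating no change. We examine these choices in turn.

### 6.1 Votes

With its other parameters fixed, ItopK uses samplets of size $\Theta(\sqrt{\ln n})$. Votes from such samplets can favour the wrong itemset.

**Proposition 1.** Let K = 1, let $b$ be sufficiently large, and let $n\ge e^b$. There is a dataset with $f^*=0.5$ on which, almost surely, the most voted itemset is eventually always one of frequency 0.4. This holds however ties within a samplet are handled.

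*Proof.* With probability 0.4, a transaction is $\{y\}$. Otherwise it is *ordinary*: it omits $y$ and contains each other item independently with probability 5/6. Those items have frequency 0.5.

The itemset $\{y\}$ wins any samplet in which it has a strict majority. By Fact 1, this has probability at least $(2\sqrt{0.24}-o(1))^b\ge0.97^b$.

Except with probability $\exp(-(n-1)(5/6)^b)\le e^{-b}$, some item other than $y$ lies in every ordinary transaction of the samplet. An itemset containing $i\ne y$ can then have maximum support only if $i$ does too, which has probability $0.9^b$.

So every itemset other than $\{y\}$ receives a vote with probability at most $0.9^b+e^{-b}<0.97^b$. The strong law of large numbers completes the proof. ∎

### 6.2 Ties

It may seem harmless to keep the current leader until it is strictly overtaken. But the list then depends on the order of the sample, and (4) can no longer be applied to its members.

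**Proposition 2.** Let K = 1 and $\epsilon\le1/4$, and resolve ties in favour of the current leader. Suppose that $\max(t_0,l)$ tends to infinity with $n$ but is at most $\ln n/(6\ln\ln n)$. Then there are datasets on which the rule fails with probability tending to 1.

*Proof.* Let $c$ be the least multiple of $l$ that is at least $\max(t_0,l)$. Then $c\le\ln n/(3\ln\ln n)$, so $\binom{c^3}{c}+1\le c^{3c}\le n$.

Give each transaction a uniform label in $\{1,\dots,c^3\}$. For each set of $c$ labels, create an item present exactly on those labels. Add one independent item $y$ of frequency 1/3, and pad to $n$ items with copies of the label items.

With probability tending to 1, the first $2c$ labels are distinct and $f_t(y)<1/2$ for all $t\ge\max(t_0,l)$. For $\max(t_0,l)\le t\le2c$, the maximum support is then $\min(t,c)\ge t/2$. So the leader does not contain $y$, has dataset frequency at most $c^{-2}$, and violates C1.

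The leader at time $c$ is not strictly overtaken by time $2c$. The rule therefore stops by then. ∎

### 6.3 Tolerance

If changes are tolerated, their number still has a precise meaning. Let $e_u=|F_u\setminus F_{u-1}|$ count the itemsets entering the list at time $u$. Let

$$\omega_u=\frac1K\sum_{x\in F_u}\big(f_u(x)-f_D(x)\big)$$

be the average overestimation in the list.

**Theorem 5.** With the fixed tie order, on every dataset and for every $s\ge0$, $l\ge1$ and $\gamma>0$, with probability at least $1-4e^{-l\gamma^2/2}$,

$$\Big|\frac1{Kl}\sum_{u=s+1}^{s+l}e_u-\frac1l\sum_{u=s+1}^{s+l}\omega_u\Big|\le\gamma+\frac1l .$$

*Proof.* If $x$ enters and $y$ leaves at time $u$, their order has reversed. Hence $x\subseteq z_u$ and $y\not\subseteq z_u$. It follows that

$$e_u=\sum_{x\in F_u}\mathbf 1[x\subseteq z_u]-\sum_{x\in F_{u-1}}\mathbf 1[x\subseteq z_u].$$

Let $G_u$ be the average of $f_D$ over $F_u$, and put

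$$U_u=\frac1K\sum_{x\in F_u}\big(\mathbf 1[x\subseteq z_u]-f_u(x)\big),\qquad V_u=\frac1K\sum_{x\in F_{u-1}}\big(\mathbf 1[x\subseteq z_u]-f_D(x)\big).$$

Then

$$e_u/K-\omega_u=U_u-V_u+G_u-G_{u-1}.$$

The $V_u$ are martingale differences in increasing time. Given $S_u$ and all later transactions, $z_u$ is uniform on $S_u$. So the $U_u$ are martingale differences in decreasing time.

Each difference lies conditionally in an interval of length 1. By Fact 3, each of the two sums exceeds $l\gamma/2$ in absolute value with probability at most $2e^{-l\gamma^2/2}$. The $G$ terms telescope to at most 1 in absolute value. ∎

Thus counting entries over $O(\gamma^{-2}\ln(1/\delta))$ transactions estimates the average overestimation to within $O(\gamma)$, for any $n$ and K. This is a statement about an average, and does not by itself give C1–C3.

## 7 Related Work

Toivonen [4] used the negative border to verify the result of mining a sample. Pietracaprina et al. [2] introduced the absolute approximation used here, together with a one-shot bound and a progressive algorithm. Riondato and Upfal [3] bounded the sample size through VC-dimension, and later work uses Rademacher averages [7, 8]. Anytime-valid rankings have also been studied recently [9]. These methods use frequencies, scores or a complexity measure, and may stop sooner than STAB, particularly when there are near-ties.

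Stopping on the similarity of successive answers appears in Parthasarathy [10], in VISTA [11] and in ItopK [1]. Riondato and Upfal [3] point out that self-similarity criteria come without guarantees. We know of no earlier determination of the stabilization length that such a rule needs.

The closest technique is due to Hanneke and Kontorovich [12]. Their analysis of agnostic stable compression compares a held-out part of the sample both with the population and, through sampling without replacement, with the whole sample. Section 3.3 uses the same double comparison. They assume a stable compression scheme and pay for its size, whereas here stability is only observed on one window. The removal of K, the late-window bound and the matching lower bound are what yield the threshold.

Accepting a hypothesis that survives a run of examples without a mistake is classical [13]. A top-K list, however, survives many transactions that omit its members, so that argument does not apply. Using exponential weights to single out the worst estimate resembles the monitor argument of Bassily et al. [14]. The relation between a horizon and a logarithmic window is of the Erdős–Rényi type [15].

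Theorem 5 is related to the comparison of leave-one-out and training error [16], to the be-the-leader argument [17], and to a recent decomposition of expected selection bias [18]. Its proof is a forward–backward martingale decomposition in the spirit of Lyons and Zheng [19].

## 8 Conclusions

An unchanged top-K list is a valid certificate when counts are pooled and ties follow a fixed order. For fixed ε and under (R), the two phases of the rule have separate tasks. The warm-up accounts for the size K of the list. The stabilization phase accounts for the number of items, and its critical length is $2\ln((\ln n)/\delta)/\ln(1/(1-\epsilon^2))$ to first order.

The sharp threshold is asymptotic, the explicit constants have not been optimized, and we have run no experiments. Two questions remain: the second-order term of the critical length, and the sharp constant for relative approximation.
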